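# A Short Proof of the Nonlinear Scalarization Theorem for Set Optimization Problems with the Lower Set Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract** Gutiérrez, Jiménez and Novo characterized, by means of the Hamel–Löhne scalarization, the solutions of a set optimization problem under the lower set ordering induced by a solid convex cone. Their theorem covers weak minimal solutions when the objective values are cone-compact, and minimal solutions with a cone-proper value when the objective values are cone-closed. We give a short, self-contained proof of the whole theorem. It rests on the remark that the parameter of each scalar problem is itself a feasible point, so that the optimal value is at most zero. As a result, nothing has to be proved about cone-boundedness, cone-properness, or the finiteness and normalization of the scalarization. The properness hypothesis disappears, and compactness is needed only at the point being tested.

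**Keywords** Set optimization · Lower set ordering · Nonlinear scalarization

**Mathematics subject classification** 49J53 · 90C29

## 1 Introduction

Scalarization replaces a comparison between sets by a comparison between numbers. For nonconvex problems with the set orderings of Kuroiwa [12], a standard tool is the mapping of Hamel and Löhne [8], which extends the Gerstewitz functional (see [3]) from points to sets.

Hernández and Rodríguez-Marín [10] characterized minimal and weak minimal solutions through a sup-inf version of this functional. Gutiérrez, Jiménez and Novo [6] showed that the two mappings agree and sharpened the characterizations. Their final result, [6, Corollary 4.4], also represents the set of weak minimal solutions of a problem with cone-compact values as a union of solution sets of scalar problems. This is the theorem considered here.

The proof in [6] has two stages. One consists of optimality conditions for abstract monotone and order representing mappings. These follow directly from the definitions, and versions exist for quasi orders [5] and for arbitrary binary relations [4]. The work lies in the other stage, where the Hamel–Löhne mapping is shown to have the required properties. One determines when it is finite, proves that it vanishes at its parameter, describes its sublevel sets and deduces strict monotonicity. The corresponding list of properties in [10] remains the starting point of later papers (see [11] and [9, Sect. 2]).

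We show that most of this list can be avoided. The trivial inequality $\Phi_A(A)\le 0$ replaces the identity $\Phi_A(A)=0$. The same inequality excludes the value $+\infty$ at a minimizer. The value $-\infty$ need not be excluded, because it implies weak minimality at once.

The paper is organized in the following way. Section 2 contains the problem and the only compactness argument. In Sect. 3 we read three properties off the definition of the scalarization. In Sect. 4 we prove the theorem and compare the proof with earlier ones. For completeness we also recover the abstract conditions of [6]. No result from the literature is used in the proofs.

## 2 Preliminaries

Let $Y$ be a real topological linear space, let $D\subset Y$ be a convex cone containing $0$, and fix $q\in\operatorname{int}D$. Thus $D+D=D$, $D+\operatorname{int}D=\operatorname{int}D$, and $tq\in\operatorname{int}D$ for $t>0$.

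A set $Q\subset Y$ is *$D$-closed* if $Q+D$ is closed. It is *$D$-compact* if every cover of $Q$ by sets $U_i+D$, with $U_i$ open, has a finite subcover (see [13]). It is *$D$-proper* if $Q+D\ne Y$; this last notion appears only in comparisons with earlier work.

Let $S$ be a nonempty set and let $F:S\to 2^Y$ have nonempty values. We consider the problem

$$\operatorname{Min}\{F(x):x\in S\}.\tag{P}$$

For $K\in\{D,\operatorname{int}D\}$, the lower set ordering is given by

$$M\precsim^l_K Q\iff Q\subset M+K.$$

The next lemma is [6, Lemma 2.4(b)]. We include its proof, which is the usual covering argument.

**Lemma 2.1** *Let $M,Q\subset Y$ be nonempty. If $Q$ is $D$-compact and $Q\subset M+\operatorname{int}D$, then $Q-\varepsilon q\subset M+D$ for some $\varepsilon>0$.*

*Proof* The open sets $U_\varepsilon:=M+\operatorname{int}D+\varepsilon q$, $\varepsilon>0$, satisfy $U_\varepsilon+D=U_\varepsilon$ and grow as $\varepsilon$ decreases. They cover $M+\operatorname{int}D$, because this set is open. Take the smallest $\varepsilon$ in a finite subcover of $Q$. □

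**Definition 2.2** A point $x_0\in S$ is an *$l$-minimal* (resp. *weak $l$-minimal*) solution of (P) if the implication

$$x\in S,\quad F(x_0)\subset F(x)+K\ \Longrightarrow\ F(x)\subset F(x_0)+K$$

holds for $K=D$ (resp. $K=\operatorname{int}D$). We write $x_0\in\mathrm M^l(F,S)$ (resp. $x_0\in\mathrm{WM}^l(F,S)$).

For $x_0\in S$ we put

$$L(x_0):=\{x\in S:F(x)\precsim^l_D F(x_0)\},\qquad E(x_0):=\{x\in L(x_0):F(x_0)\precsim^l_D F(x)\}.$$

Then $x_0\in E(x_0)$, and $x_0$ is $l$-minimal exactly when $L(x_0)=E(x_0)$.

## 3 The Scalarization Process

For nonempty sets $A,M\subset Y$, the Hamel–Löhne mapping is

$$\Phi_A(M):=\inf\{t\in\mathbb R:A+tq\subset M+D\}\in\mathbb R\cup\{\pm\infty\}.$$

We use the conventions $\inf\emptyset=+\infty$ and $\pm\infty+s=\pm\infty$ for $s\in\mathbb R$.

Each $z\in S$ defines a scalar objective

$$f_z(x):=\Phi_{F(z)}(F(x)),\qquad x\in S,$$

which is denoted by $\Phi^l_{q,z}\circ F$ in [6]. The set of minimizers of an extended real-valued function $g$ on a set $T$ is denoted by $\mathrm S(g,T)$.

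**Proposition 3.1** *For all nonempty $A,M,Q\subset Y$ and all $s\in\mathbb R$,*

$$\Phi_A(A)\le0,\tag{1}$$

$$Q+sq\subset M+D\ \Longrightarrow\ \Phi_A(M)\le\Phi_A(Q)+s,\tag{2}$$

$$\Phi_A(M)<s\ \Longrightarrow\ A+sq\subset M+\operatorname{int}D.\tag{3}$$

*Proof* Statement (1) holds because $A\subset A+D$. Under the hypothesis of (2), $A+tq\subset Q+D$ implies $A+(t+s)q\subset M+D$. For (3), choose $t<s$ with $A+tq\subset M+D$ and add $(s-t)q\in\operatorname{int}D$. □

**Remark 3.2** These three facts are known. Statement (2) combines monotonicity with the translation property (see [8, Theorem 3.1]), and (3) is statement (5) of [6]. Inequality (1) is noted, for the sup-inf form of the mapping, in [1, Proposition 3.5(iii)]. Our point is that no other property of $\Phi_A$ is needed.

## 4 Minimality Conditions Through Scalarization

**Theorem 4.1** *Let $x_0\in S$.*

*(a) If $F(x_0)$ is $D$-compact, then the following statements are equivalent:*

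- *(i) $x_0\in\mathrm{WM}^l(F,S)$;*
- *(ii) $x_0\in\mathrm S(f_{x_0},S)$;*
- *(iii) $x_0\in\mathrm S(f_z,S)$ for some $z\in S$.*

*In particular, if all the values of $F$ are $D$-compact, then*

$$\mathrm{WM}^l(F,S)=\bigcup_{z\in S}\mathrm S(f_z,S).$$

*(b) If all the values of $F$ are $D$-closed, then*

$$x_0\in\mathrm M^l(F,S)\iff\mathrm S(f_{x_0},S)=E(x_0).$$

*Proof* (a) Assume (i), and suppose that $f_{x_0}(x)<f_{x_0}(x_0)$ for some $x\in S$. Then $f_{x_0}(x)<0$ by (1), so $F(x_0)\subset F(x)+\operatorname{int}D$ by (3). Weak minimality gives $F(x)\subset F(x_0)+\operatorname{int}D$. Now (2) with $s=0$ yields $f_{x_0}(x_0)\le f_{x_0}(x)$, a contradiction. Thus (i) implies (ii), and (ii) obviously implies (iii).

Assume (iii), and let $x\in S$ satisfy $F(x_0)\subset F(x)+\operatorname{int}D$. Put $m:=f_z(x_0)$. As $z$ is feasible, (1) gives $m\le f_z(z)\le0$. By Lemma 2.1 and (2), there is $\varepsilon>0$ such that

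$$m\le f_z(x)\le m-\varepsilon.$$

Hence $m=-\infty$. Take $y\in F(x)$ and $a\in F(z)$. For large $t>0$ we have $y-a+tq=t\,(q+(y-a)/t)\in D$. Also $a-tq\in F(x_0)+\operatorname{int}D$ by (3), since $m<-t$. Adding, we get $y\in F(x_0)+\operatorname{int}D$. Therefore $F(x)\subset F(x_0)+\operatorname{int}D$, which proves (i).

(b) Write $f:=f_{x_0}$. We first check that

$$\{x\in S:f(x)\le f(x_0)\}=L(x_0).\tag{4}$$

The inclusion $\supset$ is (2) with $s=0$. Conversely, if $f(x)\le f(x_0)$, then (1) and (3) give $F(x_0)+tq\subset F(x)+D$ for all $t>0$. Since $F(x)+D$ is closed, letting $t\downarrow0$ gives $x\in L(x_0)$.

By (2), $f$ equals $f(x_0)$ on $E(x_0)$. If $L(x_0)=E(x_0)$, then (4) shows that $f$ is strictly larger elsewhere, so $\mathrm S(f,S)=E(x_0)$. If $\mathrm S(f,S)=E(x_0)$, then $x_0$ minimizes $f$, and (4) reads $E(x_0)=L(x_0)$. □

**Remark 4.2** (a) Theorem 4.1 contains [6, Corollary 4.4]. That result assumes in addition that $Y$ is Hausdorff and locally convex and that $D$ is closed and different from $Y$. It also requires all the values to be $D$-compact for the equivalence of (i) and (ii), and $F(x_0)$ to be $D$-proper in part (b). Infeasible points are formally allowed in [6, Corollary 4.4(a)], but they belong to neither solution set. For the relation with [10, Corollaries 4.8 and 4.11], see [6, Remark 4.5].

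(b) The two proofs share Lemma 2.1, the elementary facts (2) and (3), and the limit $t\downarrow0$. The table lists the further steps on which the proof in [6] depends.

| Step in [6] | What it relies on | Replacement here |
|---|---|---|
| $\Phi_A(A)=0$ (Theorem 3.5(a)) | The characterization of $D$-properness in [7, Theorem 3.6] | Inequality (1) |
| $\Phi_A<+\infty$ (Proposition 3.2(c)) | Lemma 2.4(a), and the fact that $D$-compact sets are $D$-bounded | $m\le f_z(z)\le0$ |
| $\Phi_A>-\infty$ on $D$-compact sets | Proposition 3.2(a), and the fact that $D$-compact sets are $D$-proper | Not needed: $m=-\infty$ gives (i) |
| Description of all sublevel sets (Theorem 3.5(e)) | Proposition 2.1, and through it [2, Lemma 2.5] | Only (4) is needed |
| Strict monotonicity (Theorem 3.5(g), (h)) | Both finiteness results | One use of (2) at a minimizer |

Our treatment of $m=-\infty$ joins two observations of [6]: this value forces $F(x_0)+D=Y$ (Proposition 3.2(a)), and such a point is a solution (end of Sect. 2).

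(c) The approach of [10], as recalled in [9, 11], first studies a functional on points and then takes its supremum over a set. It too passes through finiteness, strict monotonicity and normalization [10, Theorems 3.6, 3.9 and 3.10], none of which is proved or used above. Our line-by-line comparison is limited to [6]. The weaker hypotheses are a by-product of the shorter argument, and we claim no priority for them.

(d) The two remaining hypotheses on $F$ cannot simply be deleted. Let $Y=\mathbb R$, $D=\mathbb R_+$, $q=1$, $S=\{0,1\}$, $F(0)=[0,\infty)$ and $F(1)=(0,\infty)$. Both $f_0$ and $f_1$ vanish on $S$. The point $1$ minimizes $f_1$ but is not weak $l$-minimal. The point $0$ is $l$-minimal, but $\mathrm S(f_0,S)=S\ne\{0\}=E(0)$.

We finish with the abstract conditions [6, Theorems 4.1 and 4.2], which were not needed above. The argument is that of [6], written in terms of sublevel sets.

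Let $\varphi$ be an extended real-valued mapping on $\{F(x):x\in S\}$, and let $g:=\varphi\circ F$. For $x_0\in S$ put $T(x_0):=(S\setminus E(x_0))\cup\{x_0\}$ and

$$P(x_0):=\{x\in S:F(x)\precsim^l_{\operatorname{int}D}F(x_0),\ F(x_0)\not\precsim^l_{\operatorname{int}D}F(x)\}.$$

The mapping $\varphi$ is *order representing* at $F(x_0)$ if $\{g\le g(x_0)\}\subset L(x_0)$, and *monotone* there if the reverse inclusion holds. It is *strictly order representing* at $F(x_0)$ if $\{g<g(x_0)\}\subset P(x_0)$, and *strictly monotone* there if the reverse inclusion holds.

**Proposition 4.3** *Let $x_0\in S$.*

*(a) If $\varphi$ is strictly order representing at $F(x_0)$, then $x_0\in\mathrm{WM}^l(F,S)$ implies $x_0\in\mathrm S(g,S)$. The converse implication holds whenever $\varphi$ is strictly monotone at $F(x_0)$. In particular, $\mathrm S(g,S)\subset\mathrm{WM}^l(F,S)$ for every $\varphi$ that is strictly monotone at all the values of $F$.*

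*(b) If $\varphi$ is order representing at $F(x_0)$, then $x_0\in\mathrm M^l(F,S)$ implies $\mathrm S(g,T(x_0))=\{x_0\}$. The converse implication holds whenever $\varphi$ is monotone at $F(x_0)$. If $\varphi$ is monotone at all the values of $F$, the last equality is equivalent to $\mathrm S(g,S)=E(x_0)$.*

*Proof* (a) The two conditions on $x_0$ say that $P(x_0)$ and $\{g<g(x_0)\}$, respectively, are empty. This property passes to subsets.

(b) The two conditions say that $L(x_0)$ and $\{g\le g(x_0)\}$, respectively, are contained in $E(x_0)$. This property also passes to subsets. If $\varphi$ is monotone at all the values of $F$, then $g$ is constant on $E(x_0)$. In that case $\{g\le g(x_0)\}\subset E(x_0)$ holds exactly when $\mathrm S(g,S)=E(x_0)$. □

## 5 Conclusions

For a solid convex cone, the Hamel–Löhne scalarization characterizes the weak $l$-minimality of any point with a $D$-compact value. It also characterizes $l$-minimality in any problem with $D$-closed values. Both facts follow from three immediate properties of an infimum, together with one covering argument for the first and one passage to the limit for the second. Finiteness and normalization of the scalarization remain useful for other questions, such as well-posedness and stability (see [7, 9]), but these characterizations do not depend on them.

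## References

1. Bouza, G., Quintana, E., Tammer, C., Tuan, V.A.: The Fermat rule for set optimization problems with Lipschitzian set-valued mappings. arXiv:2107.12084 (2021)
2. Breckner, W.W., Kassay, G.: A systematization of convexity concepts for sets and functions. J. Convex Anal. **4**(1), 109–127 (1997)
3. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**(2), 297–320 (1990)
4. Gutiérrez, C., Huerga, L., Köbis, E., Tammer, C.: A scalarization scheme for binary relations with applications to set-valued and robust optimization. J. Global Optim. **79**(1), 233–256 (2021)
5. Gutiérrez, C., Jiménez, B., Miglierina, E., Molho, E.: Scalarization in set optimization with solid and nonsolid ordering cones. J. Global Optim. **61**(3), 525–552 (2015)
6. Gutiérrez, C., Jiménez, B., Novo, V.: Nonlinear scalarizations of set optimization problems with set orderings. In: Hamel, A.H., et al. (eds.) Set Optimization and Applications – The State of the Art. Springer Proceedings in Mathematics & Statistics, vol. 151. Springer, Berlin (2015). doi:10.1007/978-3-662-48670-2_2
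7. Gutiérrez, C., Miglierina, E., Molho, E., Novo, V.: Pointwise well-posedness in set optimization with cone proper sets. Nonlinear Anal. **75**(4), 1822–1833 (2012)
8. Hamel, A., Löhne, A.: Minimal element theorems and Ekeland's principle with set relations. J. Nonlinear Convex Anal. **7**(1), 19–37 (2006)
9. Han, Y.: Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957 (2026)
10. Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. **325**(1), 1–18 (2007)
11. Karaman, E., Atasever Güvenç, İ., Soyertem, M., Tozkan, D., Küçük, M., Küçük, Y.: A vectorization for nonconvex set-valued optimization. Turk. J. Math. **42**, 1815–1832 (2018)
12. Kuroiwa, D.: The natural criteria in set-valued optimization. Sūrikaisekikenkyūsho Kōkyūroku **1031**, 85–90 (1998)
13. Luc, D.T.: Theory of Vector Optimization. Springer, Berlin (1989)
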